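# A short derivation of the influence functions of the left and right medcouple

Claude

*Autonomous unpublished manuscript*

**Abstract**

The left and right medcouple are robust measures of tail weight, due to Brys, Hubert and Struyf. Their influence functions are derived here by applying the chain rule to one integral with fixed limits. The density is assumed to be positive, and either continuous or, more generally, subject to two differentiability conditions that the original calculation uses implicitly. The argument also proves that the influence functions exist, and it corrects a sign in the published formula for the right medcouple. For positive continuous densities, the same calculation shows that both sample measures are asymptotically normal.

*Keywords:* Medcouple; Tail weight; Influence function; Quantile function

## 1. Introduction

Moment-based measures of tail weight, such as the kurtosis, can be ruined by a single outlier. Brys et al. (2006) proposed to measure instead the skewness of each half of a distribution by the medcouple of Brys et al. (2004). This gives the left medcouple (LMC) and the right medcouple (RMC). Their main theoretical result, on which the asymptotic variances and tests for these measures rest, is an explicit and bounded influence function. It is their Theorem 4 for the LMC, with Theorem 5 as its mirror image.

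The only derivation we know is the original one. It substitutes the contaminated distribution into a double integral whose limits move with the contamination, and expands the result into three integrals and a remainder. The three are differentiated separately, which requires boundary terms, the influence function of the median and a case analysis of indicators. The existence of the derivative being computed is taken for granted.

In this paper we work on the quantile scale, where the limits of integration are always $1/4$ and $1/2$. One application of the chain rule then replaces the expansion, the boundary terms and the case analysis. Because we start from an inequality that characterizes the LMC, existence is obtained along with the value. We need a positive density and condition (D) below, which states what the original calculation uses implicitly and which holds for every positive continuous density.

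The tools are familiar. The quantile scale is the classical way to treat trimmed means and other L-estimators, and bracketing the root of a monotone equation is standard for M-estimators (Huber, 1981, Chapter 3). Our integral is a partial area under a P–P or ROC curve, and such areas are differentiated by the chain rule in, e.g., Wechsung and Konietschke (2021). Hong (2009) expresses the derivative of a quantile as a conditional average of derivatives, and the formula below has that form. None of these results is needed in the proofs.

Section 2 puts the measures on the quantile scale. Section 3 gives the influence functions, compares them with the published expressions and obtains asymptotic normality for positive continuous densities. Section 4 concludes, and the theorems are proved in the appendix.

## 2. Measures of tail weight

For a distribution function $G$, write $G^-(z)=G(z-)$, $Q_G(v)=\inf\{z:G(z)\ge v\}$ and $q_G=Q_G(1/4)$. Let $U$ and $V$ be independent and uniform on $(0,1/4)$ and $(1/4,1/2)$. Then $X_1=Q_G(U)$ and $X_2=Q_G(V)$ are drawn from the first and second quarters of $G$, and $\mathrm{LMC}(G)$ is the lower median of

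$$-\frac{X_1+X_2-2q_G}{X_2-X_1}=\frac{\rho-1}{\rho+1},\qquad\text{where}\quad \rho=\frac{q_G-X_1}{X_2-q_G}.$$

If $R(G)$ denotes the lower median of $\rho$, we thus have

$$\mathrm{LMC}(G)=\frac{R(G)-1}{R(G)+1}. \tag{2.1}$$

This is the definition of Brys et al. (2006) whenever $G$ has no atom at its first quartile or its median. If there is such an atom, the quantile function shares it between the adjacent quarters. In $\rho$ we read $0/0$ as $0$ and $a/0$ as $\infty$ for $a>0$. The RMC of a random variable $X$ is the LMC of $-X$.

**Proposition 1.** *For every $G$ and every $s\ge0$,*

$$R(G)\le s\iff\int_{1/4}^{1/2}G^-\bigl(q_G-s(Q_G(v)-q_G)\bigr)\,dv\le\frac1{32}.$$

Indeed, $\rho>s$ means that $X_1<q_G-s(X_2-q_G)$, and $P(X_1<z)=4G^-(z)$ for $z\le q_G$. The integral therefore equals $P(\rho>s)/16$.

From now on $F$ has a density $f>0$. We put $Q=Q_F$, $q=Q(1/4)$, $m=Q(1/2)$, $r=R(F)$ and

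$$\Psi(c,s)=\int_q^mF\bigl(c-s(y-c)\bigr)f(y)\,dy.$$

At $G=F$ the integral in Proposition 1 is $\Psi(q,s)$, which decreases continuously and strictly from $1/16$ to $0$ as $s$ runs through $[0,\infty)$. Hence $0<r<\infty$ and

$$\int_q^mF(g(y))f(y)\,dy=\frac1{32},\qquad\text{where}\quad g(y)=q-r(y-q). \tag{2.2}$$

## 3. Robustness properties

### 3.1. Influence function

Let $F_\varepsilon=(1-\varepsilon)F+\varepsilon\Delta_x$, with $\Delta_x$ the unit mass at $x$. The influence function $\mathrm{IF}(x,T,F)$ of a functional $T$ is the right derivative of $T(F_\varepsilon)$ at $\varepsilon=0$ (Hampel et al., 1986). For the LMC it involves the positive constants

$$A=\int_q^mf(g(y))f(y)\,dy,\qquad B=\int_q^m|y-q|\,f(g(y))f(y)\,dy.$$

It also involves $f(q)$. Some regularity must be understood, because $f(q)$ can be altered without altering $F$, and the integrals may diverge if $f$ has poles. Brys et al. (2006) identify $f(q)$ with $F'(q)$, and they differentiate $\Psi$ under the integral sign to reach their Eq. (6.3). We record these two conventions.

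**(D)** $F'(q)=f(q)$, and $\Psi$ is differentiable at $(q,r)$ with the finite gradient $((1+r)A,\,-B)$.

Condition (D) holds when $f$ is continuous. More generally, it holds when $F'(q)=f(q)$ and $f$ is bounded in a neighborhood of $[g(m),q]$. Then $F$ is Lipschitz there and $F'=f$ almost everywhere, so dominated convergence applies.

Let $\langle x\rangle$ be the point of $[q,m]$ closest to $x$. Put

$$\dot q(x)=\frac{F(q)-I(x<q)}{f(q)}\quad\text{for }x\ne q,\qquad \dot q(q)=0,$$

which is the influence function of the quartile.

**Theorem 1.** *Let $F$ have a positive density satisfying* (D). *Then the influence function of the* LMC *exists at every $x$ and equals*

$$\mathrm{IF}(x,\mathrm{LMC},F)=\frac{2}{(1+r)^2B}\Bigl[F(g(\langle x\rangle))+F(\langle g^{-1}(x)\rangle)-\frac38-\frac12F(g(m))+(1+r)A\,\dot q(x)\Bigr]. \tag{3.1}$$

*In particular it is bounded, and it is continuous except at $q$.*

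To recover the published form, write $L=\mathrm{LMC}(F)$, so that $1+r=2/(1-L)$. The functions $g_{1,l}$ and $g_{2,l}$ of Brys et al. (2006) are $g$ and $g^{-1}$. Their constant $H'_{F,l}(L)$ equals $-8(1+r)^2B$, so their assumption that it is nonzero is automatic. For $x\notin\{q,m\}$ we have

$$\begin{aligned}
F(g(\langle x\rangle))-\tfrac12F(g(m))&=\tfrac14I(x<q)+F(g(x))I(q<x<m)+\tfrac12\operatorname{sgn}(x-m)F(g(m)),\\
F(\langle g^{-1}(x)\rangle)-\tfrac14&=\tfrac14I(x<g(m))+\bigl(F(g^{-1}(x))-\tfrac14\bigr)I(g(m)<x<q).
\end{aligned}$$

With these substitutions, (3.1) becomes their Theorem 4:

$$\begin{aligned}
H'_{F,l}(L)\,\mathrm{IF}(x,\mathrm{LMC},F)={}&1-16F(g(x))I(q<x<m)-16\bigl(F(g^{-1}(x))-\tfrac14\bigr)I(g(m)<x<q)\\
&-4I(x<g(m))-8\operatorname{sgn}(x-m)F(g(m))\\
&+\bigl(\tfrac14-I(x<q)\bigr)\Bigl(4-\frac{32A}{f(q)(1-L)}\Bigr).
\end{aligned}$$

At $x=q$ and $x=m$ the contaminating atom lies on the boundary between two quarters. The original calculation does not allow for this, and (3.1) should be used at these two points.

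**Theorem 2.** *Let $X\sim F$, and suppose that the distribution of $-X$ satisfies the assumptions of Theorem 1. Take $q=Q(3/4)$ and $r=(1+\mathrm{RMC}(F))/(1-\mathrm{RMC}(F))$. Define $g$, $\dot q$, $\langle\cdot\rangle$, $A$ and $B$ as above, with the interval $[m,q]$ in place of $[q,m]$. Then for every $x$,*

$$\mathrm{IF}(x,\mathrm{RMC},F)=\frac{2}{(1+r)^2B}\Bigl[\frac98+\frac12F(g(m))-F(g(\langle x\rangle))-F(\langle g^{-1}(x)\rangle)-(1+r)A\,\dot q(x)\Bigr].$$

In the notation of Brys et al. (2006) we now have $q=q_3$, $g=g_{2,r}$, $g^{-1}=g_{1,r}$ and $8(1+r)^2B=H'_{F,r}(\mathrm{RMC})$. Expanding as before for $x\notin\{m,q_3\}$ gives their Theorem 5, except that the printed term $-4I(x<q_3)$ should read $+4I(x<q_3)$. With the printed sign, the expression would not have mean zero under $F$.

### 3.2. Asymptotic variance

Given a sample, let $m_n$ be its median and $\hat q$ the median of the observations below $m_n$. The estimator $\mathrm{LMC}_n$ is the sample median of $-(x_i+x_j-2\hat q)/(x_j-x_i)$ over the pairs with $x_i\le\hat q\le x_j<m_n$. Any convention may be used when $x_i=x_j$. The estimator $\mathrm{RMC}_n$ is obtained by reflection.

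Brys et al. (2006) assumed asymptotic normality of these estimators on the evidence of simulations. It follows from the calculation that proves Theorem 1, with the empirical process as the perturbation.

**Theorem 3.** *Let $F$ have a positive continuous density, and let $T$ be* LMC *or* RMC. *For i.i.d. samples from $F$,*

$$\sqrt n\,\bigl(T_n-T(F)\bigr)\to_{\mathscr D}\mathrm N\Bigl(0,\int\mathrm{IF}(x,T,F)^2\,dF(x)\Bigr).$$

## 4. Conclusion

On the quantile scale the left medcouple is determined by one integral over a fixed interval. For a positive density satisfying (D), the chain rule applied to that integral gives the influence function, and reflection gives that of the right medcouple. For positive continuous densities, the same step justifies the normal approximation used in the goodness-of-fit tests of Brys et al. (2006).

## Appendix

**Proof of Theorem 1.** Fix $x,t\in\mathbb R$. Let $Q_\varepsilon$ be the quantile function of $F_\varepsilon$, let $q_\varepsilon=Q_\varepsilon(1/4)$, and put

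$$k(y)=F(y)-I(x<y),\qquad g_\varepsilon(y)=q_\varepsilon-(r+t\varepsilon)(y-q_\varepsilon).$$

Since $F_\varepsilon^-=F-\varepsilon k$, Proposition 1 and (2.2) give, for small $\varepsilon>0$,

$$R(F_\varepsilon)\le r+t\varepsilon\iff J(\varepsilon)\le J(0),\qquad\text{where}\quad J(\varepsilon)=\int_{1/4}^{1/2}(F-\varepsilon k)\bigl(g_\varepsilon(Q_\varepsilon(v))\bigr)\,dv. \tag{A.1}$$

All derivatives in $\varepsilon$ are taken at $0$ from the right. Write $y=Q(v)$. If $y=x$, then $Q_\varepsilon(v)=y$. Otherwise $Q_\varepsilon(v)=Q\bigl((v-\varepsilon I(x<y))/(1-\varepsilon)\bigr)$ for small $\varepsilon$, and this has derivative $k(y)/f(y)$ whenever $F'(y)=f(y)$. In particular, $q_\varepsilon$ has derivative $\dot q(x)$.

As $F'=f$ almost everywhere, the chain rule shows that for almost every $v$ the integrand in (A.1) has derivative

$$f(g(y))\Bigl\{(1+r)\dot q(x)-t(y-q)-r\,\frac{k(y)}{f(y)}\Bigr\}-k(g(y)). \tag{A.2}$$

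We integrate this with $dv=f(y)\,dy$. The interchange of derivative and integral is checked at the end of the proof. The result is

$$J'(0)=(1+r)A\,\dot q(x)-K(k)-tB,\qquad K(k)=\int_q^m\bigl\{k(g(y))f(y)+r\,k(y)f(g(y))\bigr\}\,dy. \tag{A.3}$$

Let $t_0$ be the value of $t$ at which $J'(0)$ vanishes. Because $B>0$, the inequalities in (A.1) hold for all small $\varepsilon>0$ if $t>t_0$, and fail for all small $\varepsilon>0$ if $t<t_0$. Thus $(R(F_\varepsilon)-r)/\varepsilon\to t_0$, that is,

$$\mathrm{IF}(x,R,F)=\frac{(1+r)A\,\dot q(x)-K(k)}{B}. \tag{A.4}$$

To evaluate $K(k)$, note that $rf(g(y))\,dy=-dF(g(y))$. Using (2.2) and an integration by parts in the first line, we get

$$\begin{aligned}
K(F)&=\tfrac1{32}+\bigl\{\tfrac1{16}-\tfrac12F(g(m))+\tfrac1{32}\bigr\},\\
K(I(x<\cdot))&=\bigl\{F(\langle g^{-1}(x)\rangle)-\tfrac14\bigr\}+\bigl\{F(g(\langle x\rangle))-F(g(m))\bigr\}.
\end{aligned}$$

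Their difference is $K(k)$. By (2.1), multiplying (A.4) by $2/(1+r)^2$ gives (3.1).

It remains to check the interchange. From $|F_\varepsilon-F|\le\varepsilon$ we have $Q(v-\varepsilon)\le Q_\varepsilon(v)\le Q(v+\varepsilon)$. The integrand in (A.1) therefore lies between the two functions

$$b^\pm_\varepsilon(v)=F\bigl(g_\varepsilon(Q(v\mp\varepsilon))\bigr)\pm\varepsilon,$$

and all three agree at $\varepsilon=0$. If $f$ is continuous, then $F$ and $Q$ are locally Lipschitz. The difference quotients are then uniformly bounded, and dominated convergence completes the proof.

If only (D) is assumed, a shift of $v$ gives

$$\int_{1/4}^{1/2}b^\pm_\varepsilon(v)\,dv=\Psi(q_\varepsilon,r+t\varepsilon)\pm\varepsilon\bigl\{\tfrac12-F(g(m))\bigr\}+o(\varepsilon).$$

By (D), this has derivative $(1+r)A\dot q(x)-tB\pm\{\frac12-F(g(m))\}$. That is also the integral of the pointwise derivative $f(g(y))\{(1+r)\dot q(x)-t(y-q)\pm r/f(y)\}\pm1$, so the interchange is valid for both bounds. Now apply Fatou's lemma to the two nonnegative gaps between the integrand and its bounds, each divided by $\varepsilon$, as in Pratt (1960). The lower limit of $(J(\varepsilon)-J(0))/\varepsilon$ is then at least the integral of (A.2), and the upper limit is at most that integral. □

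**Proof of Theorem 2.** Apply (3.1) at the point $-x$ to the distribution function $y\mapsto1-F(-y)$. Each of the three values of $F$ is replaced by one minus that value, and $\dot q$ changes sign. The constant becomes $2-\frac38-\frac12=\frac98$. □

**Proof of Theorem 3.** By reflection it suffices to treat the LMC. Let $F_n$ be the empirical distribution function and $Q_n$ its quantile function. We use Donsker's theorem in its almost sure form (Shorack and Wellner, 1986, Section 3.1): i.i.d. samples of every size $n$ can be realized on one probability space so that, almost surely, $k_n=\sqrt n(F-F_n)$ converges uniformly to a bounded continuous random function $k$.

Fix such an outcome, without ties, and put $\varepsilon=n^{-1/2}$. Then $F_n^-=F-\varepsilon k+o(\varepsilon)$ uniformly, and $F(Q_n(v))=v+\varepsilon k_n(Q_n(v))+O(1/n)$. Hence, with $y=Q(v)$,

$$Q_n(v)=y+\varepsilon\,k(y)/f(y)+o(\varepsilon)$$

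uniformly on compact subsets of $(0,1)$. Since $\hat q$ lies between sample quantiles of order $1/4+O(1/n)$, we also have $\hat q=q+\varepsilon k(q)/f(q)+o(\varepsilon)$.

Define $J(\varepsilon)$ as in (A.1), with $F_n^-$, $Q_n$ and $\hat q$ in place of $F-\varepsilon k$, $Q_\varepsilon$ and $q_\varepsilon$. The difference quotients of its integrand converge uniformly to (A.2), with $k(q)/f(q)$ in place of $\dot q(x)$. Therefore

$$J(\varepsilon)=\frac1{32}+\varepsilon B\{\lambda(k)-t\}+o(\varepsilon),\qquad\text{where}\quad\lambda(k)=\frac{(1+r)A\,k(q)/f(q)-K(k)}{B}.$$

Among the pairs defining $\mathrm{LMC}_n$, the proportion with $(\hat q-x_i)/(x_j-\hat q)>r+t\varepsilon$ is $16J(\varepsilon)+O(1/n)$. It is eventually below $1/2$ if $t>\lambda(k)$, and eventually above $1/2$ if $t<\lambda(k)$. Consequently

$$\sqrt n\,\bigl(\mathrm{LMC}_n-\mathrm{LMC}(F)\bigr)\to\frac{2\lambda(k)}{(1+r)^2}.$$

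The functional $\lambda$ is linear and continuous for the supremum norm. By (A.4), the right-hand side is thus the almost sure limit of

$$\frac{2\lambda(k_n)}{(1+r)^2}=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}(x_i,\mathrm{LMC},F).$$

The summands are i.i.d. and bounded. They have mean zero because $F(y)-I(x_i<y)$ has mean zero for every $y$. The central limit theorem gives the result. □
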